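# A Product Law for Hierarchical Coded Caching under Uncoded Placement and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a caching system in which a server feeds $K_1$ mirror sites and each mirror site feeds $K_2$ users. The hybrid construction of Kong, Wu and Cheng combines two placement delivery arrays into a scheme whose first-layer load and subpacketization are the products of those of the two arrays. We ask whether these products are necessary. We assume uncoded placement, at least $K_1K_2$ files and zero-error decoding, and we allow nonlinear delivery. There are three answers. 1) If both arrays are Maddah-Ali–Niesen (MN) arrays, no delivery on the same placement has a smaller first-layer load, however large its second-layer load. The acyclic index coding bound cannot prove this, and we use a potential function instead. 2) If the user memory is a corner point of the MN tradeoff, then under every uncoded placement an optimal second-layer load forces a first-layer load of at least the product of the two MN loads. At interior corner points of both layers, attaining these loads also forces the product subpacketization. 3) For general arrays that meet the acyclic bound, the hybrid first-layer load is within a logarithmic factor of the best one on its placement, and a logarithmic loss can occur.

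**Index Terms:** hierarchical coded caching, hierarchical placement delivery array, converse bound, transmission load, subpacketization.

## I. Introduction

Caches filled during quiet hours reduce the traffic of busy hours. Maddah-Ali and Niesen [1] showed that they also allow one coded signal to serve several users. In their scheme (the MN scheme), each packet is stored by $t$ of the $K$ users and the load is $(K-t)/(t+1)$. This load is optimal under uncoded placement when there are at least $K$ files [2], [3]. Yan et al. [4] described such schemes by placement delivery arrays (PDAs). Among PDAs with the MN load, the MN array has the least subpacketization [5].

### A. Two-layer hierarchical network model

Karamchandani et al. [6] placed a layer of cache-aided mirror sites between the server and the users. There are now two loads: $R_1$ from the server to the mirrors, and $R_2$ from a mirror to its users. Wang et al. [7] concatenated two MN schemes. Kong, Wu and Cheng [8] introduced the hierarchical placement delivery array (HPDA) and extended the concatenation to any two PDAs. If the two arrays have $F_1,F_2$ rows and $S_1,S_2$ integers, their *hybrid construction* gives

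$$R_1=\frac{S_1}{F_1}\cdot\frac{S_2}{F_2},\qquad R_2=\frac{S_2}{F_2},\qquad F=F_1F_2. \tag{1}$$

Other works treat HPDAs from designs [9], coded placement [10], and the tension between the two loads for one mirror with two users [11].

The products in (1) arise because one array is substituted into the other. A server that coded jointly over both layers might do better. As far as we know, it has not been asked whether the loads and the subpacketizations must multiply.

### B. Contribution and paper organization

We answer this question for uncoded placement with at least as many files as users.

- **The delivery.** Suppose that all mirrors use the same user caches, and that in one of the two layers all bits are replicated equally often. Then $R_1$ is at least the product of the two MN loads, whatever $R_2$ is. So the hybrid delivery for two MN arrays is optimal on its placement. The usual acyclic bound falls short here, by a factor that can approach two.
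- **The placement.** At the MN corner points of the user memory, and for every mirror memory, this product is the least $R_1$ compatible with an optimal $R_2$, over all uncoded placements. At interior corner points of both layers, the subpacketization of any scheme attaining these loads is a multiple of $F_1F_2$. Between the corner points of the user memory the product is beaten, provided that the mirrors store some but not all of the library.
- **General arrays.** For arrays that meet the acyclic bound, changing the hybrid delivery gains at most a factor $1+\ln\min\{K_1,K_2\}$ in $R_1$. For $K_1=K_2$ a power of two, we construct HPDAs that gain more than $\frac18\log_2K_1$.

Section II gives the model and earlier results. Section III reviews the hybrid construction and introduces the potential function. Section IV states the main results, which are proved in Sections V–VII. Section VIII concludes the paper.

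### C. Notations

We write $[a:b]=\{a,\dots,b\}$ and $[a]=[1:a]$. For $t\in[0:K]$ let
$$r_K(t)=\frac{K-t}{t+1},$$
and extend $r_K$ to real $t\in[0,K]$ by linear interpolation. This function is convex and strictly decreasing. Entropies are in bits.

## II. Problem Definitions and Prior Works

### A. Hierarchical Caching System

Let $K_1,K_2\ge2$ and $N\ge K_1K_2$. The library has $N$ files of $B$ independent uniform bits each. Let $\Omega$ be the set of all $NB$ bit positions, and let $\mathcal W_n\subseteq\Omega$ be those of file $n$. The bits in a set $\mathcal S\subseteq\Omega$ are denoted by $W_{\mathcal S}$. User $(i,j)$ is the $j$-th user of mirror $i$. A *scheme* has two phases.

- **Placement phase.** Mirror $i$ stores the bits in a set $\mathcal Z_i$ of size at most $M_1B$. User $(i,j)$ stores those in a set $\mathcal Z_{i,j}$ of size at most $M_2B$. These sets are otherwise arbitrary. The scheme is *$F$-division* if every file is split into $F$ equal packets and all caches consist of whole packets.
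- **Delivery phase.** User $(i,j)$ asks for file $d_{i,j}$, and all nodes know $\mathbf d=(d_{i,j})$. The server broadcasts to the mirrors a function $X$ of the library, of at most $R_1B$ bits. Mirror $i$ broadcasts to its users a function $X_i$ of $X$ and its cache, of at most $R_2B$ bits. Each user must recover its file without error from $X_i$ and its own cache.

We assume $0\le M_1,M_2\le N$ and put
$$t_1=K_1M_1/N,\qquad t_2=K_2M_2/N.$$
A demand is *distinct* if all $d_{i,j}$ differ. Let $\mathcal R$ be the closure of the set of pairs $(R_1,R_2)$ achieved by schemes.

### B. Prior Works

The least second-layer load is $R_2^*=r_{K_2}(t_2)$, by [1]–[3]. Define
$$R_1^\circ=\min\{R_1:(R_1,R_2^*)\in\mathcal R\}.$$
The concatenated scheme [7], [8], with memory sharing, gives $R_1^\circ\le r_{K_1}(t_1)r_{K_2}(t_2)$.

For the converse, [8] lends every user the memory of its mirror and obtains
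$$R_1\ge r_{K_1K_2}\big(\min\{K_1K_2,\;K_2t_1+K_1t_2\}\big). \tag{2}$$
This is attained at certain memory pairs by the other class of HPDAs in [8]. For $M_2=0$, the least $R_1$ is $K_2r_{K_1}(t_1)$ by the shared-cache result [12]. These converses rest on the acyclic index coding bound [13], as do exact results for multi-access networks such as [14], [15].

On the hybrid placement of two MN arrays, Alon's two families theorem [16] shows that an XOR decodable in one shot serves at most $(t_1+1)(t_2+1)$ users. This settles the restricted problem in which the delivery is itself an HPDA. Rank arguments in the style of Haemers [17] handle linear signals, but rank bounds need not hold for nonlinear index codes [18]. The broadcast rate is known to be multiplicative under the lexicographic product of index coding problems [19]. The hybrid placement is instead a disjunctive product, for which multiplicativity can fail (Theorem 3).

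## III. Hybrid Construction and a Potential Function

### A. Placement Delivery Array and Hybrid Construction

A $(K,F,Z,S)$ PDA [4] is an $F\times K$ array of stars and $S$ different integers, with $Z$ stars in each column. Two equal integers must lie in different rows and columns, and the other two corners of their rectangle must be stars. Its load is $S/F$.

The *MN PDA* with parameter $t$ has one row for each $t$-subset $\mathcal T\subseteq[K]$. Its entry in column $k$ is a star if $k\in\mathcal T$, and otherwise an integer naming $\mathcal T\cup\{k\}$. A *stack* of PDAs is their vertical concatenation with disjoint sets of integers. Stacks of MN PDAs realize the load $r_K(t)$ for every rational $t$.

For an order of the columns of a PDA $\mathbf P$, let $u_k$ be the fraction of rows with no star in the first $k$ columns. Let $\alpha(\mathbf P)$ be the maximum of $\sum_ku_k$ over all orders. We call $\mathbf P$ *tight* if $\alpha(\mathbf P)=S/F$. Since $\sum_{k=1}^K\binom{K-k}{t}=\binom K{t+1}$, MN PDAs and their stacks are tight.

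**Definition 1.** Let $\mathbf A$ and $\mathbf B$ be PDAs with $K_1$ and $K_2$ columns. Their *product placement* splits each file into packets $(f_1,f_2)\in[F_1]\times[F_2]$. Mirror $i$ stores packet $(f_1,f_2)$ of every file if $\mathbf A(f_1,i)=*$. User $(i,j)$ stores it if $\mathbf B(f_2,j)=*$.

A *request* is a user together with a packet index stored neither by that user nor by its mirror. Call a labeling of the requests *valid* if, for any two requests with the same label, the packet of each is stored by the user of the other or by that user's mirror.

A valid labeling gives a delivery. The server sends one XOR for each label. Each mirror cancels the terms it stores and forwards the XORs that involve its users. For each $f_1$ with $\mathbf A(f_1,i)=*$, mirror $i$ delivers the block $(f_1,\cdot)$ itself, using $\mathbf B$ with fresh integers. The resulting array is an HPDA in the sense of [8, Definition 2].

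The hybrid construction [8, Theorem 3] gives the request of user $(i,j)$ for packet $(f_1,f_2)$ the label $(\mathbf A(f_1,i),\mathbf B(f_2,j))$. Equal labels at different mirrors are valid because $\mathbf A$ is a PDA. Equal labels at the same mirror have the same $f_1$ and are valid because $\mathbf B$ is a PDA. This yields (1).

### B. A Potential Function

For a function $Y$ of the library and a set $\mathcal S\subseteq\Omega$, put
$$h_Y(\mathcal S)=H(Y\mid W_{\Omega\setminus\mathcal S})=H(Y,W_{\Omega\setminus\mathcal S})-|\Omega\setminus\mathcal S|.$$
The first expression shows that $h_Y$ is nondecreasing, with $h_Y(\emptyset)=0$ and $h_Y\le H(Y)$. The second shows that it is submodular.

Call $\mathcal Q\subseteq\mathcal S$ *decodable in $\mathcal S$* if $W_{\mathcal Q}$ is a function of $Y$ and $W_{\Omega\setminus\mathcal S}$. In that case the second expression gives
$$h_Y(\mathcal S)=|\mathcal Q|+h_Y(\mathcal S\setminus\mathcal Q). \tag{3}$$

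**Lemma 1** (acyclic bound [13], [2], [3]). Suppose that receivers $1,\dots,K$ recover different files $d_1,\dots,d_K$ from $Y$ and caches $\mathcal C_1,\dots,\mathcal C_K$. Then for every $\mathcal S\subseteq\Omega$,
$$h_Y(\mathcal S)\ge\sum_{k=1}^K\big|(\mathcal S\cap\mathcal W_{d_k})\setminus(\mathcal C_1\cup\dots\cup\mathcal C_k)\big|.$$

*Proof.* For $k=1,\dots,K$ in turn, remove $\mathcal C_k$ from the current set, and then remove what is left of $\mathcal W_{d_k}$ using (3). ∎

We shall average such bounds over orders, using the following fact.

**Fact 1.** If $a$ of $K$ caches hold a bit and the caches are ordered uniformly at random, then the expected number of $k$ such that none of the first $k$ caches holds it is $r_K(a)$.

Indeed, each of the other $K-a$ caches precedes all $a$ holders with probability $1/(a+1)$.

We also need Shearer's inequality [20] in its submodular form. Let $g$ be nondecreasing and submodular with $g(\emptyset)=0$. If every element of $\mathcal E$ lies in at least $c$ of the sets $\mathcal E_k\subseteq\mathcal E$, then $\sum_kg(\mathcal E_k)\ge c\,g(\mathcal E)$.

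**Definition 2.** Given $h=h_Y$, caches $\mathcal C_1,\dots,\mathcal C_K$ and $t\in[0:K-1]$, the *potential* of $\mathcal S$ is
$$\Phi(\mathcal S)=\sum_{k=1}^Kh(\mathcal S\setminus\mathcal C_k)-(K-t-1)\,h(\mathcal S).$$

Lemma 1 discards each cache after using it. The potential lets all $K$ receivers decode at once and keeps their caches available for later rounds.

**Lemma 2.** Suppose that every element of $\mathcal S$ lies in at most $t$ of the caches $\mathcal C_k$.

(a) We have $h(\mathcal S)\le\Phi(\mathcal S)\le(t+1)h(\mathcal S)$.

(b) Let $\mathcal S'\subseteq\mathcal S$. Let $\mathcal Q_k\subseteq\mathcal S\setminus(\mathcal S'\cup\mathcal C_k)$, $k\in[K]$, be pairwise disjoint sets, with $\mathcal Q_k$ decodable in $\mathcal S\setminus\mathcal C_k$. Then
$$\Phi(\mathcal S)\ge\Phi(\mathcal S')+\sum_{k=1}^K|\mathcal Q_k|.$$

*Proof.* (a) The upper bound follows from $h(\mathcal S\setminus\mathcal C_k)\le h(\mathcal S)$. The lower bound is Shearer's inequality with $c=K-t$.

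(b) Put $\mathcal E=\mathcal S\setminus\mathcal S'$ and $\mathcal E_k=\mathcal E\setminus(\mathcal C_k\cup\mathcal Q_k)$. On subsets $\mathcal V\subseteq\mathcal E$ define $g(\mathcal V)=h(\mathcal S'\cup\mathcal V)-h(\mathcal S')$. This function is nondecreasing and submodular, with $g(\emptyset)=0$. By (3) and then submodularity,
$$h(\mathcal S\setminus\mathcal C_k)=|\mathcal Q_k|+h\big((\mathcal S'\setminus\mathcal C_k)\cup\mathcal E_k\big)\ge|\mathcal Q_k|+h(\mathcal S'\setminus\mathcal C_k)+g(\mathcal E_k).$$
An element of $\mathcal E$ lies in at most $t$ caches and in at most one $\mathcal Q_k$. It therefore lies in at least $K-t-1$ of the sets $\mathcal E_k$, and
$$\sum_kg(\mathcal E_k)\ge(K-t-1)\big(h(\mathcal S)-h(\mathcal S')\big).$$
Summing the previous display over $k$ and rearranging proves (b). ∎

## IV. Main Results

Call a placement *aligned* if $\mathcal Z_{i,j}$ does not depend on $i$. Call the mirror layer *regular* if $t_1$ is an integer and no bit is stored by more than $t_1$ mirrors. Call the user layer *regular* if $t_2$ is an integer and no bit is stored by more than $t_2$ users of one mirror.

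**Theorem 1.** If the placement is aligned and at least one layer is regular, then every delivery satisfies
$$R_1\ge r_{K_1}(t_1)\,r_{K_2}(t_2),$$
whatever the value of $R_2$.

*Proof.* See Section V. ∎

**Corollary 1.** On the product placement of two MN PDAs, the least first-layer load over all deliveries is
$$\frac{(K_1-t_1)(K_2-t_2)}{(t_1+1)(t_2+1)},$$
and the hybrid construction attains it.

**Remark 1.** Lemma 1 cannot give Corollary 1. Apply it to the $K_1K_2$ users in any order, each with its mirror's cache. If the first $s$ users involve $x$ mirrors and $y$ user indices, then $xy\ge s$. When both memory ratios equal $m>0$, the $s$-th term is at most $(1-m)^{x+y}\le e^{-2m\sqrt s}$ files. The bound is thus at most
$$\int_0^\infty e^{-2m\sqrt s}\,ds=\frac1{2m^2}.$$
The true value tends to $(1-m)^2/m^2$ as $K_1,K_2\to\infty$, which is almost twice as large for small $m$.

The next theorem assumes neither alignment nor regularity.

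**Theorem 2.** (a) If $t_2$ is an integer, then every scheme satisfies
$$R_1+3K_1^2K_2^3\,(R_2-R_2^*)\ge r_{K_1}(t_1)\,r_{K_2}(t_2). \tag{4}$$
Hence $R_1^\circ=r_{K_1}(t_1)r_{K_2}(t_2)$ for every $M_1\in[0,N]$.

(b) Let $t_1\in[K_1-1]$ and $t_2\in[K_2-1]$. If an $F$-division scheme has $R_1\le R_1^\circ$ and $R_2\le R_2^*$, then $F$ is a multiple of $\binom{K_1}{t_1}\binom{K_2}{t_2}$.

(c) If $t_2$ is not an integer and $0<M_1<N$, then $R_1^\circ<r_{K_1}(t_1)r_{K_2}(t_2)$.

*Proof.* See Section VI. ∎

At the memory points of (b), the hybrid scheme of two MN PDAs is therefore Pareto optimal under uncoded placement. It also has the least subpacketization for its loads. The coefficient in (4) is not optimized.

**Corollary 2.** Let $M_1=0$ and $t_2\in[K_2-1]$. The pair $\big(r_{K_1K_2}(K_1t_2),\,r_{K_2}(t_2)\big)$ is not in $\mathcal R$.

*Proof.* Its first coordinate is $K_1(K_2-t_2)/(K_1t_2+1)$, whereas $R_1^\circ=K_1(K_2-t_2)/(t_2+1)$. ∎

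**Remark 2.** This pair is the value of the benchmark formulas [8, Eqs. (1), (2)] when all weight is put on their second subsystem. Those formulas substitute centralized loads into decentralized expressions. Corollary 2 shows that the substitution can give pairs that no uncoded placement achieves. The decentralized results of [6] are not affected.

The table compares (2) with the exact value of $R_1^\circ$ for $(K_1,K_2,N)=(40,20,800)$, the system size used in [8]. Bound (2) makes no use of the constraint on $R_2$.

| $(t_1,t_2)$ | $R_2^*$ | Bound (2) | $R_1^\circ$ |
|---|---|---|---|
| $(0,2)$ | 6 | 8.89 | 240 |
| $(8,2)$ | 6 | 2.32 | 21.33 |
| $(20,5)$ | 2.5 | 0.33 | 2.38 |

Finally we return to arbitrary arrays.

**Theorem 3.** Consider the product placement of PDAs $\mathbf A$ and $\mathbf B$.

(a) If one of them is an MN PDA, then every delivery has $R_1\ge\alpha(\mathbf A)\alpha(\mathbf B)$.

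(b) In general, every delivery has
$$R_1\ge\frac{\alpha(\mathbf A)\alpha(\mathbf B)}{1+\ln\min\{K_1,K_2\}}.$$

(c) For $K_1=K_2=2^L$ there is a tight PDA $\mathbf A=\mathbf B$ whose product placement admits an HPDA with
$$R_1=\frac{4(2L-1)}{L^2}\,\alpha(\mathbf A)^2<\frac8L\,\alpha(\mathbf A)^2,\qquad R_2\le2\alpha(\mathbf A).$$

*Proof.* See Section VII. ∎

For tight arrays the hybrid load is $\alpha(\mathbf A)\alpha(\mathbf B)$. It is thus optimal on its placement when one factor is an MN PDA. Without that condition, its worst-case loss is of order $\log K$ for $K_1=K_2=K=2^L$.

## V. Proof of Theorem 1

### A. Example of the Converse in Theorem 1

Take two MN PDAs with $K_1=K_2=3$ and $t_1=t_2=1$, so that $F=9$. In Lemma 1, successive users contribute at most $4,2,1,1,0,\dots$ packets. This gives at best $R_1\ge8/9$.

Now build $\Phi$ from $X$ and the three user caches. Remove the cache of mirror 1. Its three users decode 12 packets, so $\Phi$ drops by at least 12 packets. Next remove the cache of mirror 2. Its users decode 6 of the remaining packets. Initially $\Phi\le2R_1B$, so $2R_1\ge18/9$ and $R_1\ge1$.

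### B. General Proof of Theorem 1

We use only that each user can decode from $X$, its own cache and its mirror's cache. Under an aligned placement this property is symmetric in the two layers.

Let $\mathcal C_1,\dots,\mathcal C_K$ be the caches of a regular layer, with parameter $t$. Let $\mathcal D_1,\dots,\mathcal D_{K'}$ be those of the other layer, with parameter $t'$. Index the users by $(k,l)\in[K]\times[K']$, so that user $(k,l)$ decodes from $X$, $\mathcal C_k$ and $\mathcal D_l$. The case $t=K$ is trivial, so assume $t<K$.

**Step 1: one round for each $l$.** Fix a distinct demand and build $\Phi$ from $h_X$, the caches $\mathcal C_k$ and $t$. Put $\mathcal S_{K'+1}=\emptyset$. For $l\in[K']$ and $k\in[K]$ put
$$\mathcal S_l=\Omega\setminus\Big(\bigcup_{l'\le l}\mathcal D_{l'}\cup\bigcup_{l'<l}\bigcup_{k'}\mathcal W_{d_{k',l'}}\Big),\qquad \mathcal Q_{k,l}=\mathcal W_{d_{k,l}}\setminus\Big(\mathcal C_k\cup\bigcup_{l'\le l}\mathcal D_{l'}\Big).$$
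For fixed $l$, the sets $\mathcal Q_{k,l}$ are pairwise disjoint, and $\mathcal Q_{k,l}\subseteq\mathcal S_l\setminus(\mathcal S_{l+1}\cup\mathcal C_k)$. Both $\mathcal C_k$ and $\mathcal D_l$ avoid $\mathcal S_l\setminus\mathcal C_k$, so $\mathcal Q_{k,l}$ is decodable in that set. Lemma 2(b) gives
$$\Phi(\mathcal S_l)\ge\Phi(\mathcal S_{l+1})+\sum_k|\mathcal Q_{k,l}|.$$
Summing over $l$ and using Lemma 2(a), we obtain
$$(t+1)R_1B\ge\sum_{l=1}^{K'}\sum_{k=1}^K\big|\mathcal W_{d_{k,l}}\setminus(\mathcal C_k\cup\mathcal D_1\cup\dots\cup\mathcal D_l)\big|. \tag{5}$$
The same inequality holds for every order of the caches $\mathcal D_l$.

**Step 2: averaging.** Average (5) over all distinct demands and all orders. Let $v(\omega)$ be the number of caches $\mathcal D_l$ that contain $\omega\in\Omega$. This position lies in $\mathcal W_{d_{k,l}}$ with probability $1/N$, and it is missing from at least $K-t$ caches $\mathcal C_k$. By Fact 1,
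$$(t+1)R_1B\ge\frac{K-t}{N}\sum_{\omega\in\Omega}r_{K'}(v(\omega))\ge(K-t)\,B\,r_{K'}(t').$$
The last step holds because $r_{K'}$ is convex and decreasing, and the mean of $v$ is at most $t'$. ∎

## VI. Proof of Theorem 2

The idea is that an optimal mirror signal can depend only on the files requested at that mirror. The server must then convey these signals as separate messages.

### A. Proof of Part (a)

Write $t=t_2$, $\rho=r_{K_2}(t)$ and $\epsilon=R_2-\rho$. The case $t=K_2$ is trivial, so assume $t<K_2$. For $\omega\in\Omega$, let $a_i(\omega)$ be the number of users of mirror $i$ that store $\omega$, and let $v(\omega)$ be the number of mirrors that store it. For uniform $\omega$ we have $\mathbb E\,a_i\le t$ and $\mathbb E\,v\le t_1$.

**Step 1: the user layer is nearly regular.** For $a,\tau\in[0:K]$, direct calculation gives
$$r_K(a)=r_K(\tau)-\frac{(K+1)(a-\tau)}{(\tau+1)^2}+\frac{(K+1)(a-\tau)^2}{(a+1)(\tau+1)^2}.$$
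Hence a random $a\in[0:K]$ with $\mathbb E\,a\le\tau$ satisfies
$$\mathbb E\,r_K(a)\ge r_K(\tau)+\frac{\Pr(a\ne\tau)}{(\tau+1)^2}. \tag{6}$$

Apply Lemma 1 to $X_i$ and the users of mirror $i$, and average over distinct demands and user orders. This gives $R_2\ge\mathbb E\,r_{K_2}(a_i)$. By (6), $\epsilon\ge0$ and $\Pr(a_i\ne t)\le K_2^2\epsilon$. Define
$$\mathcal G=\{\omega:a_i(\omega)=t\text{ for all }i\},\qquad \eta=1-\frac{|\mathcal G|}{NB}.$$
Then $\eta\le K_1K_2^2\epsilon$.

**Step 2: each mirror signal nearly ignores the other files.** Fix a distinct demand and write $h_i=h_{X_i}$. Put
$$\mathcal Q_i=\bigcup_{j}\big((\mathcal G\cap\mathcal W_{d_{i,j}})\setminus\mathcal Z_{i,j}\big),\qquad \ell_i=h_i(\mathcal G\setminus\mathcal Q_i).$$
Apply Lemma 2 to $X_i$ and the caches $\mathcal Z_{i,1},\dots,\mathcal Z_{i,K_2}$, with $\mathcal S=\mathcal G$ and $\mathcal S'=\mathcal G\setminus\mathcal Q_i$. We obtain
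$$(t+1)R_2B\ge\Phi(\mathcal G)\ge|\mathcal Q_i|+\Phi(\mathcal G\setminus\mathcal Q_i)\ge|\mathcal Q_i|+\ell_i.$$
The mean of $|\mathcal Q_i|$ over distinct demands is $(K_2-t)(1-\eta)B$. Since $(t+1)\rho=K_2-t$,
$$\mathbb E_{\mathbf d}\,\ell_i\le\big((t+1)\epsilon+(K_2-t)\eta\big)B\le K_2(\epsilon+\eta)B. \tag{7}$$

**Step 3: the mirror signals add up at the server.** Take the mirrors in the order $1,\dots,K_1$. Put $\mathcal S_{K_1+1}=\emptyset$ and
$$\mathcal S_i=\mathcal G\setminus(\mathcal Z_1\cup\dots\cup\mathcal Z_i\cup\mathcal Q_1\cup\dots\cup\mathcal Q_{i-1}),\qquad V_i=W_{\Omega\setminus\mathcal S_i}.$$
The signal $X_i$ is a function of $(X,V_i)$, and $V_{i+1}$ contains $V_i$. Also $\mathcal S_{i+1}\subseteq\mathcal G\setminus\mathcal Q_i$, so $H(X_i\mid V_{i+1})\le\ell_i$. Therefore
$$\begin{aligned}H(X\mid V_i)&=h_i(\mathcal S_i)+H(X\mid X_i,V_i)\\&\ge h_i(\mathcal S_i)+H(X\mid X_i,V_{i+1})\\&\ge h_i(\mathcal S_i)+H(X\mid V_{i+1})-\ell_i.\end{aligned}$$
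Sum over $i$ and bound each $h_i(\mathcal S_i)$ by Lemma 1. The sets $\mathcal Q_1,\dots,\mathcal Q_{i-1}$ do not meet the files requested at mirror $i$, so
$$R_1B+\sum_i\ell_i\ge\Sigma:=\sum_{i=1}^{K_1}\sum_{j=1}^{K_2}\Big|(\mathcal G\cap\mathcal W_{d_{i,j}})\setminus\Big(\bigcup_{i'\le i}\mathcal Z_{i'}\cup\bigcup_{j'\le j}\mathcal Z_{i,j'}\Big)\Big|. \tag{8}$$
The same holds for every order of the mirrors, with a separate order of the users at each mirror.

**Step 4: averaging.** Choose the distinct demand and all these orders independently and uniformly. By Fact 1,
$$\mathbb E\,\Sigma=\frac\rho N\sum_{\omega\in\mathcal G}r_{K_1}(v(\omega))\ge\rho B\big(r_{K_1}(t_1)-K_1\eta\big). \tag{9}$$
Combining (7)–(9) and using $\rho\le K_2$, we get
$$R_1\ge\rho\,r_{K_1}(t_1)-K_1K_2(\epsilon+2\eta)\ge\rho\,r_{K_1}(t_1)-3K_1^2K_2^3\epsilon.$$
This is (4), and it passes to the closure $\mathcal R$. The hybrid construction, with a stack of MN PDAs as $\mathbf A$ and an MN PDA as $\mathbf B$, attains the product. Irrational $t_1$ follow by approximation. ∎

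### B. Proof of Part (b)

Here $\epsilon=0$. Thus $\mathcal G=\Omega$, and (7) gives $\ell_i=0$ for every distinct demand. By (8) and (9), for every distinct demand and all orders,
$$\Sigma\le R_1B\le\rho B\,r_{K_1}(t_1)\le\rho B\,\mathbb E\,r_{K_1}(v)=\mathbb E\,\Sigma.$$
So $\Sigma$ does not depend on the demand or the orders. Moreover $\mathbb E\,r_{K_1}(v)=r_{K_1}(t_1)$, and (6) shows that every bit lies in exactly $t_1$ mirrors.

Fix a $t_1$-set $\mathcal T_1\subseteq[K_1]$ and a mirror $i\notin\mathcal T_1$. Let $w(n,\mathcal T_2)$ count the bits of file $n$ whose set of mirrors is exactly $\mathcal T_1$ and whose set of users at mirror $i$ is exactly $\mathcal T_2$. Order the mirrors so that the list ends with $i$ followed by $\mathcal T_1$. The terms of mirror $i$ in $\Sigma$ then count only bits with mirror set $\mathcal T_1$.

**Exchanging two users.** Let $\mathcal U\subseteq[K_2]$ have size $t_2-1$, and take distinct $j,j'\notin\mathcal U$. Order the users of mirror $i$ so that the list ends with $j$, $j'$ and then $\mathcal U$. Choose a distinct demand with $d_{i,j}=n$ and $d_{i,j'}=n'$.

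Exchanging $j$ and $j'$ in the order leaves the earlier terms unchanged, and the terms in the last $t_2$ positions are zero. Since $\Sigma$ is constant,
$$w(n,\mathcal U\cup\{j'\})=w(n',\mathcal U\cup\{j\})\qquad\text{for all }n\ne n'.$$
As $N\ge3$, comparison with a third file shows that $w$ does not depend on $n$. Any two $t_2$-sets are joined by a sequence of single exchanges, so $w$ does not depend on $\mathcal T_2$ either. Consequently every file has the same number $z(\mathcal T_1)$ of bits with mirror set $\mathcal T_1$, and
$$w=z(\mathcal T_1)\Big/\binom{K_2}{t_2}.$$

**Exchanging two mirrors.** In the mirror order above, mirror $i$ contributes $\binom{K_2}{t_2+1}w=\rho\,z(\mathcal T_1)$ to $\Sigma$. The later mirrors contribute zero. Exchange $i$ with the next mirror $i'$, which may be any member of $\mathcal T_1$. The earlier terms are unchanged, so
$$z(\mathcal T_1)=z\big((\mathcal T_1\setminus\{i'\})\cup\{i\}\big).$$
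Hence $z$ is constant and equals $B/\binom{K_1}{t_1}$. It follows that
$$w=B\Big/\left[\binom{K_1}{t_1}\binom{K_2}{t_2}\right].$$
The bits counted by $w$ form a union of packets, so $w$ is a multiple of $B/F$. ∎

### C. Proof of Part (c)

Put $m=M_1/N\in(0,1)$. Choose $\tau''<t_2<\tau'$ in the interval $(\lfloor t_2\rfloor,\lceil t_2\rceil)$ such that $(1-m)\tau'+m\tau''=t_2$. By approximation we may take all parameters rational.

Let $\mathbf A$ be a stack of MN PDAs with memory ratio $m$ and load $r_{K_1}(t_1)$. Let $\mathbf B'$ and $\mathbf B''$ be stacks realizing $r_{K_2}(\tau')$ and $r_{K_2}(\tau'')$, repeated so that they have equally many rows.

Run the hybrid construction with one change. In block $f_1$, the users of mirror $i$ follow $\mathbf B'$ if $\mathbf A(f_1,i)$ is an integer, and $\mathbf B''$ if it is a star. The hybrid labeling remains valid, because only blocks of the first kind contain requests. Each user stores $M_2$ files. Since $r_{K_2}$ is linear on the interval,
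$$R_2=(1-m)\,r_{K_2}(\tau')+m\,r_{K_2}(\tau'')=R_2^*.$$
Finally, $R_1=r_{K_1}(t_1)r_{K_2}(\tau')<r_{K_1}(t_1)r_{K_2}(t_2)$. ∎

## VII. Proof of Theorem 3

### A. Example of an HPDA Improving on the Hybrid Construction

Let $K_1=K_2=2$, and let $\mathbf A=\mathbf B$ be the tight PDA with rows $(1,2)$, $(*,3)$ and $(3,*)$. The hybrid construction gives $R_1=R_2=1$. The following HPDA has the same placement. Its first two columns describe the mirrors, and the other four describe the users.

$$\left(\begin{array}{cc|cc|cc}
 & &1&2&3&4\\
 & &*&5&*&7\\
 & &6&*&8&*\\
*& &9&10&5&6\\
*& &*&11&*&8\\
*& &11&*&7&*\\
 &*&7&8&12&13\\
 &*&*&6&*&14\\
 &*&5&*&14&*
\end{array}\right)$$

The server sends only the signals $1,\dots,8$, and each mirror sends nine signals. Thus $R_1=8/9$ and $R_2=1$. The gain comes from signals $5,\dots,8$, which combine packets with different replication levels. The example also shows that regularity cannot be omitted from Theorem 1.

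### B. General Proof of Theorem 3

Let $\mathcal C_1,\dots,\mathcal C_K$ be the caches of one array and $\mathcal D_1,\dots,\mathcal D_{K'}$ those of the other. Order each family so as to attain its value of $\alpha$. Write $u_k$ and $u'_l$ for the corresponding fractions of rows.

**Part (a).** Let the $\mathcal C_k$ come from the MN PDA with parameter $t$. We may assume $t<K$. Under the product placement, the right side of (5) equals $(K-t)B\sum_lu'_l$. Hence $R_1\ge r_K(t)\sum_lu'_l=\alpha(\mathbf A)\alpha(\mathbf B)$.

**Part (b).** Take $K=\min\{K_1,K_2\}$, and let $k^*$ maximize $ku_k$. Then
$$\sum_ku_k\le k^*u_{k^*}\sum_{k=1}^K\frac1k\le k^*u_{k^*}(1+\ln K).$$
Apply Lemma 1 to $X$ and the users $(k,l)$ with $k\le k^*$, each with the cache $\mathcal C_k\cup\mathcal D_l$, in order of increasing $l$. User $(k,l)$ contributes at least $u_{k^*}u'_lB$ bits. So $R_1\ge k^*u_{k^*}\sum_lu'_l$, which proves (b).

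**Part (c).** Let $K=2^L$. The construction has three steps.

**Step 1: the array $\mathbf A$.** For each level $a\in[L]$, stack
$$c_a=(2^a)!\,(K-2^a)!$$
copies of the MN PDA with parameter $2^a-1$. Each level has $c_a\binom K{2^a}=K!$ integers. So $\mathbf A$ is a tight $(K,F,Z,S)$ PDA with $S=L\cdot K!$.

In the product placement of $\mathbf A$ with itself, a request has a *class* $(i,\mathcal T_1;j,\mathcal T_2)$. Here $(i,j)$ is the user, and $\mathcal T_1,\mathcal T_2$ name the two MN rows of the packet. We have $i\notin\mathcal T_1$, $j\notin\mathcal T_2$, $|\mathcal T_1|=2^a-1$ and $|\mathcal T_2|=2^b-1$ for some levels $a,b$. Each class contains $c_ac_b$ requests.

**Step 2: the labels.** Put $\mathcal I_a=[2^{a-1}+1:2^a]$. A label is a tuple $(s,\sigma,\pi,e)$, where $s\in[2:2L]$, $e\in[4]$, and $\sigma,\pi$ are permutations of $[K]$. For all levels $a,b$ with $a+b=s$ and all $(x,y)\in\mathcal I_a\times\mathcal I_b$, give this label one slot of class
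$$\big(\sigma(x),\ \sigma([2^a]\setminus\{x\});\ \pi(y),\ \pi([2^b]\setminus\{y\})\big).$$

For given $(i,\mathcal T_1)$ of level $a$, exactly $c_a$ permutations satisfy $\sigma([2^a])=\mathcal T_1\cup\{i\}$. Half of them have $\sigma^{-1}(i)\in\mathcal I_a$. Each class therefore has $4(c_a/2)(c_b/2)=c_ac_b$ slots. Assign its requests bijectively to these slots.

**Step 3: validity and loads.** Take two different slots $(a,b,x,y)$ and $(a',b',x',y')$ of one label. The second user or its mirror stores the first packet exactly when
$$x'\in[2^a]\setminus\{x\}\quad\text{or}\quad y'\in[2^b]\setminus\{y\}.$$
If $a'<a$, the first condition holds. If $a'>a$, then $b'<b$ and the second holds. If $a'=a$, then $b'=b$ and $(x',y')\ne(x,y)$, so one of them holds. The labeling is valid.

There are $4(2L-1)(K!)^2$ labels. Hence
$$R_1=\frac{4(2L-1)(K!)^2}{F^2}=\frac{4(2L-1)}{L^2}\Big(\frac SF\Big)^2.$$

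For each level $b$, a mirror has $(F-Z)\,2^bK!$ requests whose second row has level $b$. A label involving that mirror contains $2^{b-1}$ of its requests, all with the same $b$. The mirror thus forwards $2(F-Z)L\cdot K!=2(F-Z)S$ signals. It also sends $ZS$ signals from its own cache. Therefore $R_2\le2S/F=2\alpha(\mathbf A)$. ∎

## VIII. Conclusion

We asked whether the products in the hybrid construction are necessary under uncoded placement. For two MN arrays, the first-layer load cannot be reduced by changing the delivery. Nor can it be reduced by changing the placement while keeping $R_2$ optimal. At interior corner points the subpacketization is forced as well. The load can fall below the product when the user memory lies between corner points, and it can fall by a logarithmic factor for irregular arrays.

We have not determined $R_1^\circ$ between the corner points, and our converses do not cover coded placement. It also remains open whether Corollary 1 holds for three or more factors, since Lemma 2 uses a submodularity property that we have for $h$ but not for $\Phi$.
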